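# How Many Rounds of Moment Matching Does Label Shift Adaptation Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Label shift estimators such as BBSE, ELSA and EM use the $m$ unlabeled target observations only through rounds of sample moments. We determine how many rounds are needed in the worst case.

Consider a family of moment functions, which may come from an uncalibrated classifier. Assume that the number of classes $k$, the log-size of the family, the norms of its inverse moment matrices, and the ratio of $m$ to each source class size are all $m^{o(1)}$. Assume also that the best variance in the family for a given class proportion is at least $m^{-1-\alpha}$, with $0<\alpha<1$. We attain that variance in $2+\lfloor\log_2\frac1{1-\alpha}\rfloor$ rounds. Unless $\alpha$ has the form $1-2^{-j}$, every method with fewer rounds and $\mathrm{poly}(k)$ bits per round loses a power of $m$ on some such problem.

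When the source distribution is known and $k\le m$, we show that $r\le1+\log_2\log_2m$ rounds give squared Hellinger risk $O\{(k/m)^{1-2^{-r}}\}$, whatever the conditioning or the shift. For methods with $\mathrm{poly}(k)$ bits per round, the exponent of $m$ is optimal, and reaching the minimax rate takes $(1+o(1))\log_2\log m$ rounds.

The lower bounds use polylogarithmically many classes. They hold for exact sample sums, with the same data reused in every round.

## 1. Introduction

### 1.1. Background

A classifier is often deployed where the class frequencies have changed, although each class looks as it did in training. This situation is called *label shift*. To correct the classifier, one estimates the new frequencies from unlabeled data.

Tian, Zhang and Zhao (2023) derived a moment-matching equation for this task from the semiparametric geometry of the model. Their estimator, ELSA, uses a moment function that depends on the unknown frequencies. It is computed by repeatedly averaging over the target sample and solving a linear system. They report that one or two iterations suffice in their experiments.

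Classical asymptotics agree with this observation. For a fixed distribution, one round of moments gives a consistent estimate, and a second gives an efficient one. However, the choice of moment function matters most under severe shift, when some target proportions are tiny. An initial error of order $m^{-1/2}$ can then exceed the quantities that determine the right function.

We ask whether a fixed number of rounds can deliver efficiency uniformly over such problems. It cannot, and we find how the required number grows with the severity of the shift.

### 1.2. Problem Settings and Preparations

There are $k\ge2$ classes. In both domains, the features of class $y$ have distribution $P_y$, and $P_1,\dots,P_k$ are linearly independent. The source sample has $n_y$ observations from $P_y$, and we treat these counts as fixed. The independent target sample $x_1,\dots,x_m$ is drawn from
$$P_t=P_q=\sum_yq_yP_y.$$
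Some $q_y$ may be zero. The importance weights are $\omega_y=q_y/p_s(y)$, where $p_s$ denotes the source distribution, so the task is to estimate $q$.

We write $E_y$ and $E_t$ for expectations under $P_y$ and $P_t$. The squared Hellinger distance is $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. Norms are Euclidean or spectral, $e_y$ is a standard basis vector, and $[d]=\{1,\dots,d\}$.

For $\mathbf h:\mathcal X\to\mathbb R^k$, let $C(\mathbf h)$ be the matrix with columns $E_y\mathbf h$. Label shift implies
$$C(\mathbf h)\,q=E_t\mathbf h.\tag{1}$$
Moment matching solves the empirical version of (1). When the last coordinate of $\mathbf h$ is the constant 1, this is the equation of Tian et al., written for $q$.

### 1.3. Related Work and Existing Methods

Confusion matrix methods, such as BBSE (Lipton et al., 2018) and RLLS (Azizzadenesheli et al., 2019), use one fixed $\mathbf h$. Li et al. (2026) give finite-sample confidence regions in this setting. Likelihood methods iterate, usually by EM, and rely on calibration (Saerens et al., 2002; Alexandari et al., 2020; Garg et al., 2020).

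Efficiency at a fixed distribution was studied by Hall and Titterington (1984) and Chow (2022). The use of two steps is standard for moment estimators (Hansen, 1982). For arbitrary known components, Compton et al. (2026) give sharp bounds on the local Hellinger entropy of the mixtures. These results do not give lower bounds on the number of rounds.

The closest computational model is the statistical query model (Kearns, 1998; Feldman et al., 2017), where interaction can be necessary (Dagan and Feldman, 2020). There an adversary perturbs each answer. Lower bounds in that model do not automatically apply to actual sample sums, whose errors can cancel and whose low-order digits carry information. Our lower bound concerns the actual sums.

Several ideas below have precedents:

- Doubly logarithmic round counts occur in batched bandits (Cesa-Bianchi et al., 2013; Perchet et al., 2016) and in adaptive sparse recovery (Indyk et al., 2011; Price and Woodruff, 2013).
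- Our first estimator uses barycentric spanners (Awerbuch and Kleinberg, 2008). Our second adapts the Lewis weight iteration of Cohen and Peng (2015).
- Entropy bounds on the translation invariance of random walks go back to Kaimanovich and Vershik (1983). Related invariance arguments appear in the study of linear sketches (Hosseini et al., 2019).

### 1.4. Contributions and Outlines

1. Under Condition 2.3, we attain the best variance in a family of moment functions in $2+\lfloor\log_2\frac1{1-\alpha}\rfloor$ rounds. The source sample is finite, and no calibration is assumed (Theorem 3.1).
2. For a known source distribution, we give an explicit ELSA-type iteration with squared Hellinger risk $O\{(k/m)^{1-2^{-r}}\}$. It reaches the minimax rate in $\lceil\log_2\log_2m\rceil$ rounds (Theorem 3.2).
3. Our main result is a lower bound for all methods that receive $\mathrm{poly}(k)$ bits of sample sums per round (Theorem 4.1). It matches the first round count except at threshold values of $\alpha$, and it matches the exponent in the second result.

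Section 2 defines rounds and the efficiency benchmark. Section 3 presents the estimators, Section 4 the lower bound, and Section 5 the limitations. The proofs of the theorems are in the appendix.

## 2. Multi-Round Moment-Matching Framework

### 2.1. A Model for Rounds

To permit sample splitting, attach an independent uniform tag $u_i\in[0,1]$ to each target observation. Write $z_i=(x_i,u_i)$.

**Definition 2.1.** An *$(r,B)$-method* runs for $r$ rounds. In each round it chooses a finite abelian group $G$ with $|G|\le2^B$ and a measurable function $h:\mathcal X\times[0,1]\to G$. It then receives the exact sum $\sum_{i=1}^mh(z_i)$. Its choices and its final output may depend arbitrarily on the source data, its own randomness, and the sums already received.

**Remark 2.2.** Any $M$ real moment functions with range and precision polynomial in $m$ fit this definition with $B=O(M\log m)$. One rescales them to integers and adds modulo a number large enough to prevent overflow.

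At such precision, BBSE and RLLS use one round. Each ELSA or EM iteration is one round of $O(k)$ sums, and each Newton step for the likelihood is one round of $O(k^2)$ sums. Some limit on precision is necessary, because one real number can encode the whole sample.

### 2.2. The Oracle Variance

We focus on one proportion, $q_1$. Let $\mathcal F$ be a finite family of functions $\mathbf h:\mathcal X\to[0,1]^k$ whose last coordinate is 1. For example, its members may be ELSA's moment functions, suitably rescaled, over a grid of candidate weights and calibration parameters.

Put $\varphi_{\mathbf h}=e_1^\top C(\mathbf h)^{-1}\mathbf h$, so that $E_y\varphi_{\mathbf h}=\mathrm I(y=1)$. The first-order variance of moment matching with $\mathbf h$ is
$$v(\mathbf h)=\frac{\operatorname{Var}_t\varphi_{\mathbf h}}m+\sum_y\frac{q_y^2\operatorname{Var}_y\varphi_{\mathbf h}}{n_y}.$$
The *oracle variance* is $v^*=\min_{\mathbf h\in\mathcal F}v(\mathbf h)$. Conditioning on the label gives
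$$mv^*\ge q_1(1-q_1).\tag{2}$$

Every part of the problem may change with $m$, subject to the following condition.

**Condition 2.3.** For a known sequence $K$ with $\log m\le K=m^{o(1)}$,
$$k\le K,\qquad\log|\mathcal F|\le K,\qquad\min_yn_y\ge m/K,\qquad\max_{\mathbf h\in\mathcal F}\|C(\mathbf h)^{-1}\|\le K.$$
Moreover, $mv^*\ge m^{-\alpha}$ for a fixed $\alpha\in(0,1)$.

By (2), the last requirement holds whenever $2m^{-\alpha}\le q_1\le1/2$. Larger values of $\alpha$ therefore admit rarer classes.

## 3. Adaptation in Few Rounds

### 3.1. The Estimation Methods

Both methods use the same observation. Once the mass of a region is known to be at most $\beta$, another round measures it with error about $\sqrt{\beta/m}$. The difficulty is to do this for all relevant regions at once, using only about $k$ moments.

**Method I: a finite source sample and no calibration.** The pilot data are the target observations with $u_i\le1/K$ and $\lceil n_y/K\rceil$ source observations from each class.

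Let $\Gamma=\{c\in m^{-1}\mathbb Z^k:\|c\|\le4K\}$. Let $\Psi$ consist of the coordinates of all $\mathbf h\in\mathcal F$ and the functions
$$\psi_{\mathbf h,c}=\frac{(c^\top\mathbf h)^2}{16K^3},\qquad\mathbf h\in\mathcal F,\ c\in\Gamma.$$
All of these take values in $[0,1]$. For $\psi\in\Psi$, let $\mathbf a(\psi)\in\mathbb R^k$ be its vector of pilot source class means, and put
$$\bar\psi=\frac Km\sum_i\mathrm I(u_i\le1/K)\,\psi(x_i).$$

Set $\delta=K^7/m$ and $U_0(\psi)=2$. For $j=1,\dots,r-1$:

1. Choose $\psi_1,\dots,\psi_k\in\Psi$ to maximize the absolute determinant of the vectors $\mathbf a(\psi_l)/\sqrt{U_{j-1}(\psi_l)}$.
2. Request $\bar\psi_1,\dots,\bar\psi_k$, and solve $\mathbf a(\psi_l)^\top q^{(j)}=\bar\psi_l$ for $l\in[k]$.
3. For every $\psi$, set $U_j(\psi)=\mathbf a(\psi)^\top q^{(j)}+4k\sqrt{\delta U_{j-1}(\psi)}+\delta$.

Let $\tilde q=q^{(r-1)}$, and let $\tilde C(\mathbf h)$ be the pilot estimate of $C(\mathbf h)$. Put $\gamma_0=\tilde q_1$ and $\gamma_y=\mathrm I(y=1)$ for $y\in[k]$. For $y=0,\dots,k$, define $\psi^y_{\mathbf h}=\psi_{\mathbf h,c}$, where $c\in\Gamma$ is nearest to $\tilde C(\mathbf h)^{-\top}e_1-\gamma_ye_k$. Choose $\hat{\mathbf h}\in\mathcal F$ to minimize
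$$\hat v(\mathbf h)=16K^3\left\{\frac{\mathbf a(\psi^0_{\mathbf h})^\top\tilde q}m+\sum_y\frac{\tilde q_y^2\,a_y(\psi^y_{\mathbf h})}{n_y}\right\}.$$
In round $r$, solve the empirical version of (1) for $\hat{\mathbf h}$ on the non-pilot data.

All requested functions are rounded to multiples of $m^{-2}$. If a step is undefined, the output is arbitrary.

**Method II: a known source distribution.** Let $\mu$ be the source feature distribution. Then $f_y(x)=p_s(y\mid x)/p_s(y)$ is the density of $P_y$ with respect to $\mu$. Write $\mathbf f=(f_1,\dots,f_k)^\top$.

When source data are abundant, the denominator of ELSA's moment function is essentially $E_s\{\omega(y)\mid x\}=q^\top\mathbf f(x)$. We add a floor to this denominator.

Use the tags to form disjoint batches, where batch $j\in[r]$ has probability $2^{j-r-1}$. Put $q^{(0)}=0$ and
$$\beta_j=4\cdot10^4\cdot2^{r+1-j}(k/m)^{1-2^{1-j}}.$$
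In round $j$, let $g=(\mathbf f^\top q^{(j-1)})_+$. Find the positive definite matrix $A$ that satisfies
$$A=\int\frac{\mathbf f\mathbf f^\top}W\,d\mu,\qquad W=g+\rho,\qquad\rho=\sqrt{\frac{\beta_j}k\,\mathbf f^\top A^{-1}\mathbf f}.\tag{3}$$
This is the fixed point of a contraction, and computing it needs no further target data.

The moment function is $\mathbf h=\mathbf f/W$, for which $C(\mathbf h)=A$. Request the size of batch $j$ and its sum of $\xi=A^{-1/2}\mathbf h$, with coordinates rounded toward zero to multiples of $1/m$. If $\bar\xi$ is the resulting mean, set $q^{(j)}=A^{-1/2}\bar\xi$. An empty batch has mean zero.

Finally, return the probability vector $\hat q$ whose mixture density is closest in Hellinger distance to $(\mathbf f^\top q^{(r)})_+$.

### 3.2. Theoretical Results

**Theorem 3.1.** Fix $r\ge2$, and assume Condition 2.3 with $\alpha<1-2^{1-r}$. Method I is an $(r,O(k\log m))$-method, and
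$$\frac{\hat q_1-q_1}{\sqrt{v^*}}\xrightarrow{d}\mathcal N(0,1).$$

**Theorem 3.2.** Suppose the source distribution is known, $m\ge\max(k,4)$, and $1\le r\le1+\log_2\log_2m$. Method II is an $(r,O(k\log m))$-method. For an absolute constant $C_0$ and every $q$,
$$E\,H^2(P_{\hat q},P_q)\le C_0\,(k/m)^{1-2^{-r}}.$$
In particular, $r=\lceil\log_2\log_2m\rceil$ gives risk at most $2C_0k/m$.

**Remark 3.3.** The rate $k/m$ is minimax, because classes with disjoint supports give the multinomial problem. The Hellinger bound also controls the proportions. If $\varphi$ is bounded and $E_y\varphi=\mathrm I(y=1)$, then, with $H=H(P_{\hat q},P_q)$,
$$|\hat q_1-q_1|\le2H\sqrt{\operatorname{Var}_t\varphi}+H^2\|\varphi-q_1\|_\infty.$$
To see this, let $\hat p$ and $p$ be the two densities, and integrate $\varphi-q_1$ against $\hat p-p=2\sqrt p(\sqrt{\hat p}-\sqrt p)+(\sqrt{\hat p}-\sqrt p)^2$.

## 4. Fewer Rounds Are *Not* Enough

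**Theorem 4.1.** For every integer $D\ge2$ there is a constant $C_D$ such that the following holds for all large $m$. Put
$$\Lambda=(\log m)^{C_D},\qquad\varepsilon_j=\frac{m^{2^{-j}-1}}{\Lambda^2},$$
and let $r\ge1$ satisfy $m\varepsilon_r\ge1$.

There are distributions $P_1,\dots,P_k$ with $(\log m)^3\le k\le\Lambda$, and a family $\mathcal F$ with $\log|\mathcal F|\le\Lambda$ and $\max_{\mathcal F}\|C(\mathbf h)^{-1}\|\le\Lambda$, for which every $(r,k^D)$-method obeys the following bounds. The method may know $P_1,\dots,P_k$.

1. For each $\theta\in[0,\varepsilon_{r-1}/4]$, there is a $q$ with $q_1\in\{\theta,\theta+\varepsilon_r\}$ such that
$$\Pr\left(|\hat q_1-q_1|\ge\frac{\varepsilon_r}2\right)\ge0.47,\qquad\text{although}\qquad v^*\le\Lambda q_1\left(\frac1m+\frac1{n_1}\right).$$
2. There is a $q$ for which the method's estimate $\hat P$ of the target distribution satisfies $E\,H^2(\hat P,P_q)\ge\varepsilon_r/\Lambda$.

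Since $k\ge(\log m)^3$, both methods of Section 3 fit within this bit budget.

**Corollary 4.2.** Fix $D\ge2$ and $\alpha\in(0,1)$, where $\alpha$ is not of the form $1-2^{-j}$. Let
$$r^*(\alpha)=2+\left\lfloor\log_2\frac1{1-\alpha}\right\rfloor.$$
Under Condition 2.3, $r^*(\alpha)$ rounds attain the oracle variance. Conversely, there is a $c>0$ such that every $(r^*(\alpha)-1,k^D)$-method satisfies
$$\Pr\left(|\hat q_1-q_1|\ge m^c\sqrt{v^*}\right)\ge0.47$$
for all large $m$, on some sequence of problems obeying Condition 2.3.

*Proof.* The first claim is Theorem 3.1. For $r=r^*(\alpha)-1$ we have $\alpha>1-2^{1-r}$, so Theorem 4.1 permits $\theta=2m^{-\alpha}$. Take $K=\Lambda$ and any $n_y\ge m/\Lambda$. Condition 2.3 holds by (2), and
$$\frac{\varepsilon_r^2}{v^*}\ge\frac{m\varepsilon_r^2}{2\Lambda^2(\theta+\varepsilon_r)}\ge m^{\min\{\alpha-1+2^{1-r},\,2^{-r}\}-o(1)}.$$
The minimum in the exponent is positive. ∎

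Thus the classical two steps suffice for $\alpha<1/2$. Three rounds are needed for $1/2<\alpha<3/4$, four for $3/4<\alpha<7/8$, and so on.

**Corollary 4.3.** Fix $D\ge2$ and $c\ge0$. Suppose an $(r,k^D)$-method has squared Hellinger risk $O\{(\log m)^ck/m\}$ on all problems with known components and $k\le(\log m)^{C_D}$. Then
$$r\ge\log_2\log m-\log_2\log\log m-O(1).$$

*Proof.* Either $m\varepsilon_r<1$, or part 2 of Theorem 4.1 applies. In both cases $m^{2^{-r}}\le(\log m)^{O(1)}$. ∎

**Remark 4.4.** The hard target distribution has layers of roughly $m,m^{1/2},m^{1/4},\dots$ observations. Each layer avoids a hidden region of the feature space, and the next layer is easy to see inside that region. The key step, Lemma B.1, shows that a sum chosen without knowledge of the region cannot exploit it. The fluctuations of each layer then hide all smaller layers for one more round.

## 5. Discussion

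Two rounds of moment matching are enough under moderate shift, which is consistent with the fast convergence reported for ELSA. In the worst case, one more round is needed each time the gap $1-\alpha$ is halved. The lower bound applies equally to finite-precision EM and Newton iterations for the likelihood.

The results have several limitations. The upper bounds concern the two methods above, and we have not analyzed the unmodified ELSA iteration. Method I searches over $\Psi$, so it saves rounds but may be expensive to compute. We have not optimized constants or run experiments. The lower bound needs a slowly growing number of classes.

At the thresholds $\alpha=1-2^{-j}$, the bounds leave a gap of one round. It is also open whether the dependence on $k$ in Theorem 3.2 is optimal for each fixed $r$.

# Appendix

## A. Background

We use the following standard facts.

- Total variation (TV) is jointly convex and cannot increase under a Markov kernel. Pinsker's inequality states that $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.
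- If $Z_0,\dots,Z_n$ are independent and $Y$ takes values in a finite set $G$, then the mutual informations satisfy $\sum_lI(Z_l;Y)\le\log|G|$.
- A binomial variable with mean $\lambda$ falls below $\lambda/2$ with probability at most $\min\{e^{-\lambda/8},4/\lambda\}$.
- By Bernstein's inequality, the average of $n$ i.i.d. variables in $[0,M]$ with mean $\lambda$ is within $\sqrt{2M\lambda x/n}+Mx/n$ of $\lambda$, except with probability $2e^{-x}$.
- Positive definite matrices form a complete space under the Thompson metric $\inf\{\log\lambda:\lambda^{-1}A'\preceq A\preceq\lambda A'\}$.

## B. Proofs

### B.1. Proof of Theorem 3.1

Each round requests $k$ sums with polynomial precision, which gives the bit bound. Below, $\tilde O$ hides fixed powers of $K$, uniformly over $\mathcal F$ and $\Psi$.

For large $m$ we have $\log(km|\Psi|)\le K^3$. By Bernstein's inequality and a union bound, the following hold for all $\psi\in\Psi$ and $y\in[k]$ with probability tending to one:
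$$|a_y(\psi)-E_y\psi|\le\tfrac12\left(\sqrt{\delta E_y\psi}+\delta\right),\qquad|\bar\psi-E_t\psi|\le\tfrac12\left(\sqrt{\delta E_t\psi}+\delta\right).\tag{4}$$
The second bound includes the rounding error. We work on this event. By Jensen's inequality, $|\mathbf a(\psi)^\top q-E_t\psi|$ also obeys the second bound. Moreover,
$$\|\tilde C(\mathbf h)^{-1}-C(\mathbf h)^{-1}\|=\tilde O(m^{-1/2}).$$
In particular, the vectors $\mathbf a(\psi)$ span $\mathbb R^k$.

**The pilot rounds.** Suppose $U_{j-1}(\psi)\ge E_t\psi+\delta$ for every $\psi$, as holds for $j=1$. The selected functions then satisfy
$$|\mathbf a(\psi_l)^\top(q^{(j)}-q)|\le2\sqrt{\delta U_{j-1}(\psi_l)}.$$
By Cramer's rule and the maximality of the determinant, every vector $\mathbf a(\psi)/\sqrt{U_{j-1}(\psi)}$ is a combination of the $k$ selected vectors with coefficients in $[-1,1]$. Hence, for all $\psi\in\Psi$,
$$|\mathbf a(\psi)^\top q^{(j)}-E_t\psi|\le4k\sqrt{\delta U_{j-1}(\psi)}.\tag{5}$$
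It follows that
$$E_t\psi+\delta\le U_j(\psi)\le E_t\psi+9k\sqrt{\delta U_{j-1}(\psi)}.$$
The left inequality continues the induction. The right one, together with $9k\sqrt{2\delta x}\le x+41k^2\delta$, gives
$$U_j(\psi)\le2E_t\psi+\tilde O(m^{2^{-j}-1}).$$
Put $\zeta=m^{2^{1-r}-1}$. Then (5) with $j=r-1$ yields
$$|\mathbf a(\psi)^\top\tilde q-E_t\psi|=\tilde O\left(\sqrt{E_t\psi/m}+\zeta\right).\tag{6}$$
Applying (6) to the coordinates of any $\mathbf h\in\mathcal F$ gives $\|\tilde q-q\|=\tilde O(m^{-1/2})$.

**Selecting the moment function.** Let $V_0=\operatorname{Var}_t\varphi_{\mathbf h}$ and $V_y=\operatorname{Var}_y\varphi_{\mathbf h}$. All of these are $\tilde O(1)$.

The function $c^\top\mathbf h$ that defines $\psi^y_{\mathbf h}$ is uniformly within $\tilde O(m^{-1/2})$ of $\varphi_{\mathbf h}$ minus its mean. Here the mean is taken under $P_t$ for $y=0$ and under $P_y$ otherwise. The triangle inequality in $L^2$, with (4) and (6), gives
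$$\left|16K^3\mathbf a(\psi^0_{\mathbf h})^\top\tilde q-V_0\right|=\tilde O\left(\sqrt{V_0/m}+\zeta\right)$$
and, for $y\in[k]$,
$$\left|\tilde q_y\sqrt{16K^3a_y(\psi^y_{\mathbf h})}-q_y\sqrt{V_y}\right|=\tilde O(m^{-1/2}).$$
Since $m/n_y\le K$, we obtain
$$|m\hat v(\mathbf h)-mv(\mathbf h)|=\tilde O\left(\sqrt{v(\mathbf h)}+\zeta\right).$$
We have $mv(\mathbf h)\ge m^{-\alpha}$ and $\alpha<1-2^{1-r}$, so the right side is $o\{mv(\mathbf h)\}$, uniformly over $\mathcal F$. Therefore $v(\hat{\mathbf h})=(1+o(1))v^*$.

**The last round.** Condition on the pilot data and all tags. With probability tending to one, the remaining sample sizes are $(1-o(1))m$ and $(1-o(1))n_y$.

Let $\bar C$ and $\bar{\mathbf h}$ be the source matrix and target mean of $\hat{\mathbf h}$ on the remaining data. With $C=C(\hat{\mathbf h})$,
$$\hat q-q=\bar C^{-1}(\bar{\mathbf h}-\bar Cq)=C^{-1}(\bar{\mathbf h}-\bar Cq)+\tilde O_p(1/m).$$
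Rounding contributes only to the remainder. The first coordinate of the main term is a sum of independent centered variables, each bounded by $\tilde O(1/m)$. Its variance is $(1+o(1))v^*$.

Because $\sqrt{v^*}\ge m^{-(1+\alpha)/2}$ and $\alpha<1$, Lindeberg's condition holds and the remainder is negligible. ∎

### B.2. Proof of Theorem 3.2

**The method is well defined.** Let $F(A)$ be the integral in (3). It is finite because its integrand is $O(\|\mathbf f\|)$, and it is positive definite by linear independence.

If $A\preceq\lambda A'$ with $\lambda\ge1$, then $W_A\ge W_{A'}/\sqrt\lambda$, so $F(A)\preceq\sqrt\lambda F(A')$. Thus $F$ contracts the Thompson metric by the factor $1/2$ and has a unique fixed point. At that point, with $\beta=\beta_j$,
$$\int\frac{\rho^2}W\,d\mu=\frac\beta k\operatorname{tr}(A^{-1}A)=\beta,\qquad\|\xi\|^2=\frac k\beta\,\frac{\rho^2}{W^2}\le m.\tag{7}$$
The last inequality gives the bit bound.

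Each batch has expected size at least $m/(2\log_2m)$. Except with probability $O(1/m)$, all batches have at least half their expected size. Since $H^2\le2$, we may condition on tags for which this holds. The batches are then independent.

**One round.** Let $p=q^\top\mathbf f$, and define
$$R_j=\int\left\{\sqrt{(\mathbf f^\top q^{(j)})_+}-\sqrt p\right\}^2d\mu,\qquad\delta_j=2^{r+1-j}\frac km\le\beta_j.$$
Use $p\le2g+2(\sqrt g-\sqrt p)^2$, the bounds $g,\rho\le W$, and (7). These give
$$E_t\|\xi\|^2\le\frac{2k}\beta(\beta+R_{j-1}).$$
Put $\Delta=\mathbf f^\top(q^{(j)}-q)$. Since $E_t\xi=A^{1/2}q$,
$$Q:=\int\frac{\Delta^2}W\,d\mu=\|\bar\xi-E_t\xi\|^2.$$
Rounding toward zero does not increase second moments, and it adds squared bias at most $k/m^2\le\delta_j$. Therefore
$$E(Q\mid\text{earlier batches})\le5\,\frac{\delta_j}\beta(\beta+R_{j-1}).\tag{8}$$

The integrand of $R_j$ is at most $\min\{\Delta^2/p,|\Delta|\}$. Its integral over $\{W\le8p\}$ is thus at most $8Q$.

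On $\Omega=\{W>8p\}$ there are two cases. If $\rho\ge W/2$, then $W\le4\rho^2/W$. Otherwise $g\ge W/2>4p$, and so $W\le8(\sqrt g-\sqrt p)^2$. Hence $\int_\Omega W\,d\mu\le8(\beta+R_{j-1})$. The Cauchy–Schwarz inequality on $\Omega$ gives
$$R_j\le8Q+\sqrt{8Q(\beta+R_{j-1})}.$$
By (8) and $\delta_j\le\beta_j$,
$$E(R_j\mid\text{earlier batches})\le47\sqrt{\delta_j/\beta_j}\,(\beta_j+R_{j-1}).$$

**Iteration.** We have $R_0=1\le\beta_1$. If $ER_{j-1}\le\beta_j$, then
$$ER_j\le94\sqrt{\delta_j\beta_j}\le\beta_{j+1}.$$
Thus $ER_r\le4\cdot10^4(k/m)^{1-2^{-r}}$. By the triangle inequality, the final projection satisfies $H^2(P_{\hat q},P_q)\le4R_r$. For the last claim, $2^r\ge\log_2m$ implies $(m/k)^{2^{-r}}\le2$. ∎

### B.3. Proof of Theorem 4.1

**Parameters.** Put
$$L=\lceil\log_2m\rceil,\quad s=2D+2,\quad J=L^2,\quad d=8LJ+1,\quad k=rsd+1,\quad B=rk^D.$$
The assumption $m\varepsilon_r\ge1$ implies $2^r\le L$. Hence $k\le10sL^4$ and $2^{rs}\le L^s$. For a suitable $C_D$ and all large $m$,
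$$J\ge4\log(4s),\qquad J^s\ge4000\,rBL,\qquad\Lambda\ge\max\left\{4000\,rs^2d^s\sqrt B,\ 10k^22^{rs}\right\}.\tag{9}$$

**The classes.** Let $\mathcal X=\{0,1\}^{[r]\times[s]\times[d]}$, and let $\mu$ now denote the uniform distribution on $\mathcal X$. Class 1 has distribution $\mu$. The other classes are indexed by triples $y=(j,b,c)$, which we call the layer, block and position. They have distributions
$$P_y=\mu(\,\cdot\mid x_y=1).$$

For $S=(c_1,\dots,c_s)\in[d]^s$, let $P_{j,S}$ be the equal mixture of the $s$ classes $(j,b,c_b)$. Its density with respect to $\mu$ is
$$\frac2s\sum_bx_{j,b,c_b}.\tag{10}$$
This density is at most 2, and it is at least $2/s$ wherever it is nonzero. From now on, every draw includes its independent tag.

Fix a layer $j$, an integer $1\le n\le m$, and a function $h$ into an abelian group $G$ with $|G|\le2^B$. Let $Y_S$ be the sum of $h$ over $n$ independent draws from $P_{j,S}$. For $v\in G$, define
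$$\|v\|_S=\mathrm{TV}(Y_S+v,\,Y_S),$$
where TV compares the two laws. This function is symmetric and subadditive, is at most 1, and vanishes at 0.

**Lemma B.1.** Let $Z,Z'$ be independent draws from $\mu$, and put $V=h(Z)-h(Z')$. For all but a fraction $1/(100r)$ of the vectors $S\in[d]^s$,
$$E\|V\|_S\le5s^2d^s\sqrt{B/n}.$$

The lemma is nontrivial because $Z$ can lie outside the support of $P_{j,S}$.

*Proof.* **Step 1: points inside the support.** Let $Z_0$ be one more draw from $P_{j,S}$. By symmetry among the $n+1$ draws,
$$I\{Z_0;\,Y_S+h(Z_0)\}\le\frac B{n+1}.$$
Pinsker's inequality and the triangle inequality show that independent $Z_0,Z_0'\sim P_{j,S}$ satisfy
$$E\|h(Z_0)-h(Z_0')\|_S\le\sqrt{2B/n}.\tag{11}$$

Say that $S$ *meets* a set $O\subseteq[s]\times[d]$ if $(b,c_b)\in O$ for some $b$. Let $O^*$ be the set of pairs $(b,c)$ at which both $Z$ and $Z'$ have bit $(j,b,c)$ equal to 1. It contains each pair independently with probability $1/4$. Define
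$$\Phi=\sum_{S\text{ meets }O^*}\|V\|_S.$$
If $S$ meets $O^*$, the density (10) is at least $2/s$ at both $Z$ and $Z'$. A change of measure in (11) gives
$$4E\Phi\le s^2d^s\sqrt{2B/n}.\tag{12}$$

**Step 2: most of the functions $\|\cdot\|_S$ are controlled by others.** Fix $\eta>0$. Say that $O$ *controls* $S$ if, for every $v\in G$,
$$\sum_{S'\text{ meets }O}\|v\|_{S'}\le\eta\quad\Longrightarrow\quad\|v\|_S\le2\eta.$$
This property is preserved when $O$ is enlarged.

In each block $b$, independently draw a uniform list of distinct positions $c_{b,1},\dots,c_{b,J}$. For $\mathbf i\in[J]^s$, put
$$S(\mathbf i)=(c_{1,i_1},\dots,c_{s,i_s}),\qquad O(\mathbf i)=\{(b,c_{b,l}):b\in[s],\ l<i_b\}.$$
Order $[J]^s$ lexicographically. The vectors $S(\mathbf i)$ are distinct. If $\mathbf i'<\mathbf i$, then $S(\mathbf i')$ meets $O(\mathbf i)$ in the first block where the indices differ.

Define
$$F_{\mathbf i}(v)=\frac1\eta\sum_{\mathbf i'<\mathbf i}\|v\|_{S(\mathbf i')},\qquad\mathcal Z_{\mathbf i}=\sum_{v\in G}e^{-F_{\mathbf i}(v)}.$$
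Let $\mathcal Z^+_{\mathbf i}$ be the same quantity with $\mathbf i'\le\mathbf i$ in place of $\mathbf i'<\mathbf i$. Along the order, these sums decrease from $|G|$. They never fall below 1, because of the term $v=0$. Consequently,
$$\mathcal Z^+_{\mathbf i}\ge0.9\,\mathcal Z_{\mathbf i}\tag{13}$$
for all but at most $10B$ indices.

We claim that (13) implies that $O(\mathbf i)$ controls $S(\mathbf i)$. Let $w$ be the probability distribution on $G$ proportional to $e^{-F_{\mathbf i}}$, and let $\mathcal K=\{v:\|v\|_{S(\mathbf i)}\le\eta\}$. Inequality (13) gives
$$0.9\le w(\mathcal K)+e^{-1}\{1-w(\mathcal K)\},$$
so $w(\mathcal K)\ge0.84$.

Suppose $v$ satisfies the premise in the definition of control. Then $F_{\mathbf i}(v)\le1$, and subadditivity gives
$$w(\mathcal K+v)\ge e^{-1}w(\mathcal K)>0.3.$$
Thus $\mathcal K$ and $\mathcal K+v$ intersect. It follows that $\|v\|_{S(\mathbf i)}\le2\eta$, which proves the claim.

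**Step 3: control by $O^*$ is very likely.** Choose $\mathbf i$ uniformly and independently of the lists. Then $S(\mathbf i)$ is uniform on $[d]^s$ and independent of $\mathbf i$. By Step 2 and Markov's inequality, all but a fraction $40B/J^s$ of the vectors $S$ satisfy
$$\Pr\{O(\mathbf i)\text{ controls }S\mid S(\mathbf i)=S\}\ge3/4.\tag{14}$$
Fix such an $S=(c_1,\dots,c_s)$. Given $\mathbf i$ and $S(\mathbf i)=S$, the blocks of $O(\mathbf i)$ are independent uniform subsets of $[d]\setminus\{c_b\}$, of sizes $i_b-1<J$.

Let $O'$ contain each pair independently with probability $1/(4L)$. In block $b$, its number of elements other than $c_b$ is binomial with mean $2J$. All $s$ of these numbers are at least $J$ with probability at least $1-se^{-J/4}\ge3/4$.

On that event, taking uniform subsets of $O'$ produces a set with the conditional law of $O(\mathbf i)$ in (14). Hence $O'$ controls $S$ with probability at least $9/16>1/2$.

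The set $O^*$ stochastically contains the union of $L$ independent copies of $O'$. It therefore controls $S$ except with probability at most $2^{-L}$. It follows that
$$\Pr(\|V\|_S>2\eta)\le\Pr(\Phi>\eta)+2^{-L}.\tag{15}$$

**Step 4: summing over scales.** Apply (15) with $\eta=2^{-l}$ for $l=2,\dots,L$. By (9), the fraction of vectors $S$ excluded at some scale is at most $40BL/J^s\le1/(100r)$. Every other $S$ satisfies
$$E\|V\|_S\le2^{1-L}+\sum_{l=2}^L2^{1-l}\Pr(\|V\|_S>2^{1-l})\le4E\Phi+3\cdot2^{-L}.$$
The lemma follows from (12) and $2^{-L}\le1/m$. ∎

**Two hypotheses.** Put $N_1=m$ and $N_{j+1}=m\varepsilon_j$ for $j\in[r]$. Then
$$1\le N_{j+1}\le\sqrt{N_j}/\Lambda,\qquad j\in[r].\tag{16}$$
Draw $S_1,\dots,S_r$ independently and uniformly from $[d]^s$. Assign each target observation independently to one of the following groups.

| Group | Probability | Distribution |
|---|---|---|
| $j<r$ | $(N_j-N_{j+1})/m$ | $P_{j,S_j}$ |
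| $r$ | $(N_r-N_{r+1})/m-\theta$ | $P_{r,S_r}$ |
| base | $\theta$ | $\mu$ |
| test | $\varepsilon_r$ | $P_{r,S_r}$ under $\mathsf H_0$; $\mu$ under $\mathsf H_1$ |

Given the $S_j$, this is an i.i.d. sample from some $P_q$. We have $q_1=\theta$ under $\mathsf H_0$ and $q_1=\theta+\varepsilon_r$ under $\mathsf H_1$.

For $j\le r$, let $\mathcal D_j$ consist of the observations in groups $j,\dots,r$ together with the base and test groups. Let $\mathcal D_{r+1}$ be the test group. Then $E|\mathcal D_j|=N_j$. The size $M_j$ of group $j$ is binomial with mean at least $N_j/2$.

Define
$$\kappa_j=\min\left\{1,\ \frac1{100r}+20s^2d^s\,|\mathcal D_{j+1}|\sqrt{B/M_j}\right\},$$
with $\kappa_j=1$ if $M_j=0$. Separating the event $M_j<N_j/4$, and using (9) and (16), gives
$$E\kappa_j\le\frac8{N_j}+\frac1{100r}+40s^2d^s\sqrt B\,\frac{N_{j+1}}{\sqrt{N_j}}\le\frac3{100r}.\tag{17}$$

**The answers cannot separate the hypotheses.** Condition on the source data and the method's randomness, so that the method is deterministic. Condition also on the group assignments, whose law is the same under both hypotheses.

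Let $T_j$ be the first $j$ answers. We construct laws $\nu_j$, common to both hypotheses, such that
$$E\,\mathrm{TV}\{\operatorname{law}(T_j\mid\mathcal D_{j+1}),\ \nu_j\}\le\kappa_1+\dots+\kappa_j.\tag{18}$$
We prove (18) for $j<r$ under both hypotheses, and for $j=r$ under $\mathsf H_1$. The case $j=0$ is trivial.

A value $\tau$ of $T_{j-1}$ determines the first $j$ requested functions. Combine them into one function $h^\tau$, which takes values in a product group of size at most $2^B$. The event $T_j=(\tau,a)$ is exactly the event that $h^\tau$ sums to $(\tau,a)$ over the whole sample. Let $\sigma^\tau$ be the sum of $h^\tau$ over $\mathcal D_j$.

The observations outside $\mathcal D_j$ are independent of $\mathcal D_j$, and they have the same law under both hypotheses. Therefore the law of $T_j$ given $\mathcal D_j$ and $T_{j-1}=\tau$ has the form $\mathsf K_j(\cdot\mid\tau,\sigma^\tau)$, for a kernel $\mathsf K_j$ common to both hypotheses. We define the kernel arbitrarily when the conditioning event has probability zero.

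By the induction hypothesis and convexity, $\operatorname{law}(T_j\mid\mathcal D_{j+1})$ is within expected TV distance $\kappa_1+\dots+\kappa_{j-1}$ of
$$\int\nu_{j-1}(d\tau)\,E\{\mathsf K_j(\cdot\mid\tau,\sigma^\tau)\mid\mathcal D_{j+1}\}.\tag{19}$$
In (19), $\tau$ is drawn independently of $S_j$ and $\mathcal D_j$. We can therefore apply Lemma B.1 to $h^\tau$, even though the method reuses its data.

Obtain $\tilde\sigma^\tau$ from $\sigma^\tau$ by replacing every observation in $\mathcal D_{j+1}$ with a fresh draw from $P_{j,S_j}$. Define
$$\nu_j=\int\nu_{j-1}(d\tau)\,E\,\mathsf K_j(\cdot\mid\tau,\tilde\sigma^\tau).$$
This law does not depend on the hypothesis.

In the cases where (18) is claimed, $\mathcal D_{j+1}$ is independent of $S_j$ and the rest of $\mathcal D_j$. Fix $\tau$, $S_j$ and $\mathcal D_{j+1}$. Both $\sigma^\tau$ and $\tilde\sigma^\tau$ contain the independent sum over the $M_j$ observations of group $j$. By convexity and subadditivity, the TV distance between their laws is at most
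$$\sum_{z\in\mathcal D_{j+1}}E_{Z'\sim P_{j,S_j}}\|h^\tau(z)-h^\tau(Z')\|_{S_j},$$
where $\|\cdot\|_{S_j}$ is defined with $n=M_j$.

Now average over $\mathcal D_{j+1}$. The laws of $z$ and $Z'$ each have density at most 2 with respect to $\mu$, so each term is at most $4E\|V\|_{S_j}$. Next average over $S_j$, using the trivial bound 1 on the exceptional set of Lemma B.1. The expected distance between (19) and $\nu_j$ is then at most $\kappa_j$. This proves (18).

Under $\mathsf H_0$ with $j=r$, the variables $\sigma^\tau$ and $\tilde\sigma^\tau$ have the same law. The average of (19) is then exactly $\nu_r$. So under either hypothesis, the law of $T_r$ is within $\sum_j\kappa_j$ of $\nu_r$.

Removing the conditioning and applying (17), the laws of everything the method sees differ by at most $0.06$ in total variation. Every test between $\mathsf H_0$ and $\mathsf H_1$ therefore has average error probability at least $0.47$.

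**The estimation errors.** Threshold $\hat q_1$ at $\theta+\varepsilon_r/2$. This test errs only if $|\hat q_1-q_1|\ge\varepsilon_r/2$. Some hypothesis and some fixed $\mathbf S=(S_1,\dots,S_r)$ thus give the probability bound in part 1.

For part 2, take $\theta=0$. Call the $rs$ classes specified by $\mathbf S$ *selected*, and let $\mathcal R$ be the set of features on which all their bits are zero.

The $\mathsf H_0$ distribution with index $\mathbf S$ gives $\mathcal R$ probability zero. Every $\mathsf H_1$ distribution, whatever its index, gives $\mathcal R$ probability at least $2^{-rs}\varepsilon_r$. The two families are therefore separated by $H^2\ge2^{-rs}\varepsilon_r$. Choosing the family nearer to $\hat P$ is a test, so for some $q$,
$$E\,H^2(\hat P,P_q)\ge0.47\cdot2^{-rs}\varepsilon_r/4\ge\varepsilon_r/\Lambda.$$

**The family $\mathcal F$.** Call a class *unselected* if it is neither selected nor class 1. For each $\mathbf S$, let $\mathbf h_{\mathbf S}$ have the following $k$ coordinates:

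- the indicator $\mathrm I_{\mathcal R}$;
- $\mathrm I_{\mathcal R}\,x_y$ for each unselected $y$;
- $x_y$ for all selected $y$ but one;
- the constant 1.

Let $\mathcal F=\{\mathbf h_{\mathbf S}\}$. Then $\log|\mathcal F|=rs\log d\le\Lambda$.

The span of these coordinates contains functions $\varphi_y$ with $E_{y'}\varphi_y=\mathrm I(y'=y)$ for all $y'$. For the listed selected classes, take $\varphi_y=2x_y-1$. For the unselected classes and class 1, take
$$\varphi_y=2^{rs}\,\mathrm I_{\mathcal R}\,(2x_y-1),\qquad\varphi_1=2^{rs}\,\mathrm I_{\mathcal R}-\sum_{y\text{ unselected}}\varphi_y.$$
For the remaining class, take 1 minus the sum of the others.

The coefficient vectors of these functions are the rows of $C(\mathbf h_{\mathbf S})^{-1}$. Their entries are at most $2k2^{rs}$ in absolute value. Hence the $P_y$ are linearly independent, and $\|C(\mathbf h_{\mathbf S})^{-1}\|\le\Lambda$ by (9).

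Finally, $\varphi_1$ vanishes almost surely under every selected class, and the unselected classes have target probability zero. Also $E_1\varphi_1^2\le2^{rs}k$. Therefore
$$v^*\le v(\mathbf h_{\mathbf S})\le2^{rs}k\left(\frac{q_1}m+\frac{q_1^2}{n_1}\right)\le\Lambda q_1\left(\frac1m+\frac1{n_1}\right).\qquad∎$$
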